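\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\fB{{\mathfrak{B}}}
\def\fC{{\mathfrak{C}}}
\def\ep{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Differentiability in the Pontryagin principle]{On the differentiability needed for the Pontryagin principle in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Pontryagin principle, with finitely many terminal constraints and piecewise continuous controls, in an arbitrary Banach space and without assuming that the vector field has a differential. Only scalar functions are differentiated: the Hamiltonians along the optimal process, and the terminal functions at its endpoint. Fr\'echet differentiability of these functions suffices under continuity assumptions, a linear bound along the optimal process and a compactness condition on approximate trajectories. For Lipschitz data we determine exactly which bornological notions of differentiability suffice. In particular, G\^ateaux differentiability suffices if and only if the space has the Schur property, and weak Hadamard differentiability suffices if and only if the space is weakly sequentially complete.
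\end{abstract}
\maketitle

\section{Introduction}
We study necessary conditions of optimality for the Bolza problem
\[
({\mathcal B})
\left\{
\begin{array}{cl}
{\rm Maximize} & \int_0^T f^0(t,x(t),u(t))\,dt + g^0(x(T)) \\
{\rm subject \; to} & x \in PC^1([0,T], \Omega),\; u \in NPC^0([0,T], U)\\
 & x'(t) = f(t,x(t), u(t)), \; x(0) = \xi_0\\
 & g^{\alpha}(x(T)) \geq 0 \quad (1\le\alpha\le m)\\
 & h^{\beta}(x(T)) = 0 \quad (1\le\beta\le q).
\end{array}\right.
\]
Here $\Omega$ is open in a real Banach space $E$, $U$ is a Hausdorff space, $T>0$ and $\xi_0\in\Omega$ are given, and $m,q\ge0$. The maps $f$ and $f^0$ send $[0,T]\times\Omega\times U$ into $E$ and $\R$. States are piecewise $C^1$ and controls are piecewise continuous; see Section 2. The Mayer problem is the case $f^0=0$. The Hamiltonian is
\[
H(t,\xi,\zeta,\eta,\lambda):=\lambda f^0(t,\xi,\zeta)+\eta f(t,\xi,\zeta),\qquad \eta\in E^*,\ \lambda\in\R .
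\]

Blot and Yilmaz \cite{BY1}, refining a proof of Michel \cite{Mi}, obtained the maximum principle for $(\mathcal B)$ when $D_2f$ and $D_2f^0$ are continuous, the terminal functions are Fr\'echet differentiable at the optimal endpoint, and the $h^\beta$ are continuous near it. The conclusion, however, mentions only the differential of the scalar function $H$. In infinite dimension all Hamiltonians can be differentiable on an open set on which $f$ is nowhere differentiable. We show that the principle extends to this situation, and we find the exact kind of differentiability that it requires.

Fix an admissible process $(x_0,u_0)$. Write $(\phi^0,\dots,\phi^{m+q}):=(g^0,\dots,g^m,h^1,\dots,h^q)$ and, for small $y\in E$,
\begin{align*}
F(t,y)&:=f(t,x_0(t)+y,u_0(t))-f(t,x_0(t),u_0(t)),\\
G^j(y)&:=\phi^j(x_0(T)+y)-\phi^j(x_0(T)).
\end{align*}
Define $F^0$ from $f^0$ in the same way as $F$. The standing assumptions contain no derivative of the data.
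\begin{itemize}
\item[(B1)] $f$ and $f^0$ are continuous, and each $h^\beta$ is continuous near $x_0(T)$.
\item[(B2)] There are $r_0>0$ and $k\in L^1([0,T],\R_+)$ such that, for a.e.\ $t$,
$\|F(t,y)\|+|F^0(t,y)|\le k(t)\|y\|$ whenever $\|y\|\le r_0$.
\item[(B3)] For each compact $M\subset U$ there is $r>0$ with the following property. If $u$ is a control with values in $M$, and $x_n\in PC^1([0,T],\Omega)$ satisfy $x_n(0)=\xi_0$, $\|x_n-x_0\|_\infty\le r$ and $\int_0^T\|x_n'-f(t,x_n,u)\|\,dt\to0$, then $(x_n)$ has a uniformly convergent subsequence.
\end{itemize}
Condition (B3) is automatic in finite dimension. It also holds for Lipschitz fields and for their continuous perturbations with relatively compact range (Lemma \ref{lem32}).

We need a little vocabulary. Let $\Phi$ be a set of real functions which vanish at $0\in E$ and have G\^ateaux differentials $D\varphi(0)\in E^*$, and put
\[
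\varrho_\Phi(\ep,y):=\sup_{\varphi\in\Phi}\big|\ep^{-1}\varphi(\ep y)-D\varphi(0)y\big| .
\]
We call $\Phi$ \emph{differentiable along} a bounded sequence $(y_n)$ if $\varrho_\Phi(\ep_n,y_n)\to0$ whenever $\ep_n\to0+$. For a single function, differentiability along all bounded sequences is that of Fr\'echet, and differentiability along all convergent sequences is that of Hadamard. The sets that we use are
\[
\Phi(t,C):=\{G^0,\dots,G^{m+q},F^0(t,\cdot)\}\cup\{\eta F(t,\cdot):\eta\in C\},\qquad C\subset E^*.
\]

A \emph{dual family} is a cover $\fC$ of $E^*$ by nonempty bounded sets, such that the image of any member under any bounded linear operator on $E^*$ lies in a member. A \emph{$\fC$-sequence} is a bounded sequence in $E$ which is Cauchy for each seminorm $\|y\|_C:=\sup_{\eta\in C}|\eta y|$, $C\in\fC$. The main example is the family of finite sets. It imposes no uniformity in $\eta$, and its $\fC$-sequences are the weakly Cauchy sequences. At the other extreme, the family of all bounded sets gives the norm convergent sequences.

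Finally, as in \cite{BY1}, for $i\in\{0,1\}$ we say that (QC,\,$i$) holds if the relations
\[
\sum_{\alpha=i}^m c_\alpha Dg^\alpha(x_0(T))+\sum_{\beta=1}^q d_\beta Dh^\beta(x_0(T))=0,
\]
$c_\alpha\ge0$ $(\alpha\ge i)$ and $c_\alpha g^\alpha(x_0(T))=0$ $(\alpha\ge1)$ force all $c_\alpha$ and $d_\beta$ to vanish.

\begin{theorem}\label{th11}
Let $(x_0,u_0)$ be a solution of $(\mathcal B)$ satisfying {\rm (B1)--(B3)} and one of the following two conditions.
\begin{itemize}
\item[(F)] The $g^\alpha$ and $h^\beta$ are Fr\'echet differentiable at $x_0(T)$. For a.e.\ $t$, each of the real functions $H(t,\cdot,u_0(t),\eta,\lambda)$ is Fr\'echet differentiable at $x_0(t)$.
\item[(L)] There is a dual family $\fC$ such that, for a.e.\ $t$, the map $F(t,\cdot)$ is $k(t)$-Lipschitz on $\overline B(0,r_0)$, and each $\Phi(t,C)$, $C\in\fC$, is differentiable along every $\fC$-sequence.
\end{itemize}
Then there are $(\lambda_\alpha)_{0\le\alpha\le m}$, $(\mu_\beta)_{1\le\beta\le q}$ and a norm absolutely continuous function $p:[0,T]\to E^*$ with the following properties.\\
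{\bf Part (I)}
\begin{itemize}
\item[(NN)] The $\lambda_\alpha$ and $\mu_\beta$ are not all zero.
\item[(Si)] $\lambda_\alpha\ge0$ for $0\le\alpha\le m$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for $1\le\alpha\le m$.
\item[(TC)] $p(T)=\sum_{\alpha=0}^m\lambda_\alpha Dg^\alpha(x_0(T))+\sum_{\beta=1}^q\mu_\beta Dh^\beta(x_0(T))$.
\item[(AE)] $p(t)y=p(T)y+\int_t^TD_2H(s,x_0(s),u_0(s),p(s),\lambda_0)y\,ds$ for all $t$ and $y\in E$.
\item[(MP)] $\bar H(t):=H(t,x_0(t),u_0(t),p(t),\lambda_0)\ge H(t,x_0(t),\zeta,p(t),\lambda_0)$ for all $t$ and $\zeta\in U$.
\item[(CH)] $\bar H$ is continuous.
\end{itemize}
{\bf Part (II)} If $\partial_1f$ and $\partial_1f^0$ exist and are continuous on $[0,T]\times\Omega\times U$, then $\bar H$ is piecewise $C^1$, and $\bar H'(t)=\partial_1H(t,x_0(t),u_0(t),p(t),\lambda_0)$ wherever $u_0$ is continuous.\\
{\bf Part (III)} Under {\rm (QC,\,1)}, $(\lambda_0,p(t))\ne0$ for all $t$. If $f^0=0$ and {\rm (QC,\,0)} holds, then $p(t)\neq0$ for all $t$.
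\end{theorem}

The second theorem shows that the differentiability in (F) and (L) is optimal among bornological notions. A \emph{bornology} will mean a cover $\fB$ of $E$ by nonempty bounded sets, such that $[-R,R]B+[-R,R]B'$ lies in a member of $\fB$ whenever $B,B'\in\fB$ and $R>0$. We call $\Phi$ \emph{$\fB$-differentiable} if $\sup_{y\in B}\varrho_\Phi(\ep,y)\to0$ as $\ep\to0+$, for each $B\in\fB$. The compact, weakly compact and bounded sets give Hadamard, weak Hadamard and Fr\'echet differentiability. A sequence $(y_n)$ \emph{escapes} $\fB$ if
\[
\inf_{B\in\fB}\ \liminf_{n\to\infty}\ \dist(y_n,B)>0 .
\]
A process is \emph{of type $(\fB,\fC)$} if, for a.e.\ $t$, all the sets $\Phi(t,C)$, $C\in\fC$, are $\fB$-differentiable. A problem $(\mathcal B)$ is \emph{Lipschitz} if $f,f^0$ are continuous and $f,f^0,g^\alpha,h^\beta$ are Lipschitz in the state, uniformly in $(t,\zeta)$.

\begin{theorem}\label{th12}
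Let $\fB$ be a bornology on a Banach space $E$, and let $\fC$ be a dual family.\\
{\bf Part (I)} The following assertions are equivalent.
\begin{itemize}
\item[(i)] The conclusions of Theorem \ref{th11} hold at every solution of type $(\fB,\fC)$ of every Lipschitz problem in $E$.
\item[(ii)] No $\fC$-sequence escapes $\fB$.
\end{itemize}
{\bf Part (II)} If some bounded sequence escapes $\fB$, then some problem in $E$ has a solution of type $(\fB,\fC)$ which satisfies {\rm (B1)--(B3)} and violates the conclusions of Theorem \ref{th11}.\\
In both parts the counterexamples have $U=[0,1]$ and no terminal constraint, and they violate Part {\rm (I)} of Theorem \ref{th11}.
\end{theorem}

If no bounded sequence escapes $\fB$, then $\fB$-differentiability is Fr\'echet differentiability for Lipschitz functions (Lemma \ref{lem51}). So Part (II) rules out, in (F), every bornological notion that is strictly weaker for such functions.

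We say that a notion of differentiability \emph{suffices in $E$} if the conclusions of Theorem \ref{th11} hold at every solution of a Lipschitz problem in $E$ which satisfies (F) with this notion in place of Fr\'echet's.

\begin{corollary}\label{cor13}
Let $E$ be a Banach space.
\begin{itemize}
\item[(a)] $\fB$-differentiability suffices in $E$ if and only if, for real Lipschitz functions, it implies differentiability along all weakly Cauchy sequences.
\item[(b)] G\^ateaux differentiability suffices in $E$ if and only if $E$ has the Schur property.
\item[(c)] Weak Hadamard differentiability suffices in $E$ if and only if $E$ is weakly sequentially complete.
\end{itemize}
\end{corollary}

Thus G\^ateaux differentiability suffices in $\ell^1$ but not in $\ell^2$. Weak Hadamard differentiability suffices in $L^1[0,1]$ but not in $c_0$ or $C[0,1]$.

We keep the needlelike variations of \cite{Mi,BY1}. In our setting there may be no linearized equation in $E$, so we expand only the $1+m+q$ functionals of the problem, through an increment formula of the kind used by Rozonoer \cite{Ro}. The key point under (L) is that the rescaled deviations of the trajectories form $\fC$-sequences (Lemma \ref{lem34}). Conversely, Section 5 builds from any escaping $\fC$-sequence a field whose deviations follow that sequence. The results compare with earlier work as follows.
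\begin{itemize}
\item Theorem \ref{th11} contains Theorems 1.1 and 1.2 of \cite{BY1}. It also contains their later improvement \cite[Theorems 2.1 and 2.4]{BY2}. In that paper the terminal functions are Hadamard differentiable, while $f$ and $f^0$ have locally bounded G\^ateaux differentials and are Fr\'echet differentiable along $x_0$, with a differential continuous in $(t,\zeta)$. In both papers $f$ and $f^0$ are Lipschitz near $x_0$, uniformly on compact subsets of $U$ \cite[Lemma 2.8]{BY2}. Hence (B2), (B3) and (L) hold, with $\fC$ the family of bounded sets. Moreover $D_2H$ in (AE) is then piecewise norm continuous in $s$, so that $p\in PC^1([0,T],E^*)$, as stated there.
\item The infinite-dimensional principles of \cite{Fa,LY,KL} treat measurable controls and more general targets, but they differentiate the vector field. Example \ref{ex22} gives an elementary field in $C[-1,1]$ to which Theorem \ref{th11} applies, although it has no G\^ateaux differential anywhere in an open set.
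\item The observation that regularity beyond continuity matters only for the optimal control is due to {\L}ojasiewicz and was developed by Sussmann \cite{Su1,Su2}; see also \cite{AV}. These results are finite-dimensional, and \cite{Su2} allows much rougher data as well as state constraints. We claim nothing new when $\dim E<\infty$. In infinite dimension (B3) cannot be replaced by existence and uniqueness of the trajectory for every control (Example \ref{ex53}).
\item Borwein, Fabian and Vanderwerff \cite{BFV} characterized classes of Banach spaces, among them the Schur spaces, by the coincidence of bornological derivatives. Our function \eqref{eq52} is in the spirit of their examples. To our knowledge, Theorem \ref{th12} is the first characterization of this kind for the maximum principle.
\end{itemize}
Two further tools are borrowed. The use of Brouwer's theorem for data differentiable at one point follows Halkin \cite{Ha}, and the approximation by locally Lipschitz fields is that of Lasota and Yorke \cite{LaY}. Principles with generalized gradients, for nondifferentiable Hamiltonians, are not covered by our theorems.

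\section{Function spaces}
\subsection{Controls and states}
A function on $[0,T]$ is piecewise continuous if it has finitely many discontinuities and has one-sided limits everywhere. Following \cite{BY1}, $NPC^0([0,T],U)$ consists of those which are right continuous on $[0,T)$ and left continuous at $T$. We call them controls. Any piecewise continuous function becomes a control after a change at finitely many points, which affects neither the trajectories nor the criterion. The range of a control lies in a compact subset of $U$.

The space $PC^1([0,T],E)$ consists of the primitives of piecewise continuous functions, and $PC^1([0,T],\Omega)$ of those with values in $\Omega$. State equations are required to hold outside a finite set.

\subsection{Adjoint arcs}
Assume (B1) and (B2). An \emph{adjoint arc} is a pair $(\lambda,p)\in\R\times C^0([0,T],E^*)$ such that the G\^ateaux differential
\[
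\gamma(t):=D_2H(t,x_0(t),u_0(t),p(t),\lambda)\in E^*
\]
exists for a.e.\ $t$, and $p(t)y=p(T)y+\int_t^T\gamma(s)y\,ds$ for all $t$ and $y$. Adjoint arcs form a vector space.

The integral makes sense for every continuous $p$ for which $\gamma$ exists a.e. Indeed, $\gamma(t)y$ is the a.e.\ limit of the piecewise continuous functions $n\lambda F^0(t,y/n)+np(t)F(t,y/n)$, and
\begin{equation}\label{eq21}
\|\gamma(t)\|\le k(t)(|\lambda|+\|p(t)\|).
\end{equation}
By uniform approximation with step functions, $t\mapsto\gamma(t)w(t)$ and $(s,t)\mapsto\gamma(s)w(t)$ are measurable whenever $w:[0,T]\to E$ is piecewise continuous. For an adjoint arc, \eqref{eq21} gives
\begin{equation}\label{eq22}
\|p(t)-p(s)\|\le\int_s^tk(\tau)(|\lambda|+\|p(\tau)\|)\,d\tau\qquad(s\le t),
\end{equation}
so $p$ is norm absolutely continuous. If $F^0(t,\cdot)$ has differential zero at $0$ for a.e.\ $t$, the term $|\lambda|$ may be deleted from \eqref{eq21} and \eqref{eq22}.

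Under (F) or (L) we define, for a.e.\ $t$,
\[
A^0(t):=D(F^0(t,\cdot))(0),\qquad A(t)\eta:=D(\eta F(t,\cdot))(0).
\]
Then $A(t)$ is a linear operator on $E^*$ of norm at most $k(t)$. It need not be the adjoint of an operator on $E$.

\begin{lemma}\label{lem21}
{\rm (i)} Under {\rm (F)} or {\rm (L)}, for each $(\lambda,\eta)\in\R\times E^*$ there is a unique adjoint arc $(\lambda,p)$ with $p(T)=\eta$.

{\rm (ii)} If $(\lambda,p)$ is an adjoint arc, $y\in PC^1([0,T],E)$ and $y(0)=0$, then
\[
p(T)y(T)=\int_0^T\big(p(t)y'(t)-\gamma(t)y(t)\big)\,dt .
\]

{\rm (iii)} Let $(\lambda,p)$ be an adjoint arc and $0<s_1<s_2<T$. If $w_\tau,w:[s_1,s_2]\to E$ are piecewise continuous and $w_\tau\to w$ uniformly as $\tau\to0$, then
\[
\lim_{\tau\to0}\int_{s_1}^{s_2}\frac{p(t+\tau)-p(t)}{\tau}\,w_\tau(t)\,dt=-\int_{s_1}^{s_2}\gamma(t)w(t)\,dt .
\]
\end{lemma}
\begin{proof}
(i) The formula $(\Psi p)(t)y:=\eta y+\int_t^T(\lambda A^0(s)+A(s)p(s))y\,ds$ defines a map of $C^0([0,T],E^*)$ into itself. It is a contraction of ratio $1/2$ for the norm $\sup_t\exp(-2\int_t^Tk)\|p(t)\|$.

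(ii) By Fubini's theorem,
\[
\int_0^Tp(t)y'(t)\,dt-p(T)y(T)=\int_0^T\!\!\int_t^T\gamma(s)y'(t)\,ds\,dt=\int_0^T\gamma(s)y(s)\,ds .
\]

(iii) By \eqref{eq22}, $|\tau|^{-1}\int_{s_1}^{s_2}\|p(t+\tau)-p(t)\|\,dt\le(|\lambda|+\|p\|_\infty)\|k\|_{L^1}$. We may therefore assume that $w_\tau=w$ is a step function. It remains to recall that the difference quotients of a real absolutely continuous function converge in $L^1$ to its derivative.
\end{proof}

\begin{example}\label{ex22}
Let $\psi(s):=s^2\sin(1/s)$ and $\psi(0):=0$. This function is everywhere differentiable and $\psi'$ is bounded. Take $E=C[-1,1]$, $U\subset E$, and the Lipschitz field $f(t,\xi,\zeta):=\psi\circ\xi+\zeta$. For a measure $\eta\in E^*$, dominated convergence gives
\begin{multline*}
\Big|\int\big(\psi(\xi+y)-\psi(\xi)-\psi'(\xi)y\big)\,d\eta\Big|\\
\le\|y\|\int\sup_{0<|s|\le\|y\|}\Big|\frac{\psi(\xi+s)-\psi(\xi)}{s}-\psi'(\xi)\Big|\,d|\eta|=o(\|y\|).
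\end{multline*}
So each $\eta f$ is everywhere Fr\'echet differentiable in $\xi$. With smooth $f^0,g^\alpha,h^\beta$, Theorem \ref{th11} applies to every solution.

Now let $\xi$ take both signs, which is an open condition. The difference quotients of $f$ at $\xi$ in the direction of the constant $1$ converge pointwise to $\psi'\circ\xi$, which is discontinuous. They have no limit in $E$, even in the weak topology.
\end{example}

\section{The needlelike variations}
\subsection{Two preliminary results}
Assume (B1). For a compact $M\subset U$ and $r>0$, consider the tube
\[
\mathcal T(M,r):=\{(t,\xi,\zeta):t\in[0,T],\ \|\xi-x_0(t)\|\le r,\ \zeta\in M\}.
\]
We always take $r$ so small that the tube lies in $[0,T]\times\Omega\times U$.

\begin{lemma}\label{lem31}
For small $r$, $f$ is bounded on $\mathcal T(M,r)$. For each $\delta>0$ there is a continuous $f_\delta:[0,T]\times\Omega\times M\to E$ with $\|f_\delta-f\|\le\delta$ which is locally Lipschitz in $\xi$, uniformly in $(t,\zeta)$.
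\end{lemma}
\begin{proof}
By compactness, $\xi\mapsto f(\cdot,\xi,\cdot)$ is continuous from $\Omega$ into the Banach space $C^0([0,T]\times M,E)$. It is thus bounded near the compact set $x_0([0,T])$. Cover $\Omega$ by open sets on which its oscillation is at most $\delta$. Choose one of its values on each set, and combine these values by a locally finite, locally Lipschitz partition of unity, as in \cite{LaY}.
\end{proof}

\begin{lemma}\label{lem32}
Suppose that for each compact $M\subset U$ we have $f=f_1+f_2$ on some tube $\mathcal T(M,r)$, where $f_1,f_2$ are continuous, $f_1$ is Lipschitz in $\xi$ uniformly in $(t,\zeta)$, and $f_2$ has relatively compact range. Then {\rm (B3)} holds. In particular it holds if $\dim E<\infty$.
\end{lemma}
\begin{proof}
For $x_n$ as in (B3), put $c_n(t):=x_n(t)-\int_0^tf_1(s,x_n,u)\,ds$. Up to a term tending uniformly to zero, $c_n(t)=\xi_0+\int_0^tf_2(s,x_n,u)\,ds$. These primitives are equi-Lipschitz and take their values in one compact convex set. By Ascoli's theorem a subsequence of $(c_n)$ converges uniformly. If $L$ is the Lipschitz constant of $f_1$, Gronwall's lemma gives $\|x_n-x_l\|_\infty\le e^{LT}\|c_n-c_l\|_\infty$. In finite dimension take $f_1=0$.
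\end{proof}

\subsection{Definition of the variations}
From here to the end of Section 4, the assumptions of Theorem \ref{th11} are in force. Fix a finite list $S=((t_i,v_i))_{1\le i\le N}$ in $[0,T)\times U$. For $a\in\R_+^N$ put $|a|:=\sum_i a_i$ and
\[
\tau_i(a):=t_i+\sum_{j<i,\ t_j=t_i}a_j,\qquad I_i(a):=[\tau_i(a),\tau_i(a)+a_i).
\]
For small $|a|$ these intervals are disjoint and their closures lie in $[0,T)$. Let $u_a$ be the control equal to $v_i$ on $I_i(a)$ and to $u_0$ elsewhere. The measure of $\{u_a\ne u_{a'}\}$ tends to zero as $a'\to a$.

Fix a compact $M\subset U$ containing the range of $u_0$ and all the $v_i$. Fix $r\le r_0$ such that the property in (B3) holds and $\|f\|\le m_1$ on $\mathcal T(M,r)$ for some constant $m_1$.

\subsection{Continuity properties}
The equation with control $u_a$ may have several solutions, so we first work with $f_\delta$.

\begin{proposition}\label{prop33}
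There are $c,r_1>0$ such that the following assertions hold for parameters $a\in\R^N_+$ and $\delta>0$ with $|a|+\delta\le r_1$.
\begin{itemize}
\item[(i)] The problem $x'=f_\delta(t,x,u_a)$, $x(0)=\xi_0$, has a unique solution $x_{a,\delta}$ on $[0,T]$, and $\|x_{a,\delta}-x_0\|_\infty\le c(|a|+\delta)<r$.
\item[(ii)] For fixed $\delta$, the map $a\mapsto x_{a,\delta}$ is continuous for the uniform norm.
\item[(iii)] If $a^n\to a$ and $\delta_n\to0$, a subsequence of $(x_{a^n,\delta_n})$ converges uniformly to a solution $x\in PC^1([0,T],\Omega)$ of $x'=f(t,x,u_a)$, $x(0)=\xi_0$. It satisfies $\|x-x_0\|_\infty\le c|a|$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) There is a unique maximal solution $x$. As long as $\|x-x_0\|\le r$, (B2) gives
\[
\|x'-x_0'\|\le k(t)\|x-x_0\|+2m_1\mathbf 1_{\bigcup_i I_i(a)}+\delta\quad\text{a.e.}
\]
Gronwall's lemma yields the bound with $c:=(2m_1+T)\exp\|k\|_{L^1}$. Take $r_1<r/c$, small enough for $u_a$ to be defined. Then $x$ never leaves the tube and has a bounded derivative. So it has a limit in $\Omega$ at the end of its interval of existence, and this interval must be $[0,T]$.

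(ii) The range of $x_{a,\delta}$ is compact. Hence $f_\delta$ is bounded, and Lipschitz in $\xi$ with some constant $L$, on a tube around $x_{a,\delta}$. As long as $x_{a',\delta}$ stays in this tube, its distance to $x_{a,\delta}$ is at most
\[
e^{LT}\int_0^T\|f_\delta(t,x_{a,\delta},u_{a'})-f_\delta(t,x_{a,\delta},u_a)\|\,dt .
\]
This quantity tends to zero as $a'\to a$. For $a'$ close to $a$ the solution therefore stays in the tube, and (ii) follows.

(iii) The functions $x_n:=x_{a^n,\delta_n}$ satisfy
\[
\int_0^T\|x_n'-f(t,x_n,u_a)\|\,dt\le T\delta_n+2m_1\operatorname{meas}\{u_{a^n}\ne u_a\}\to0 .
\]
Apply (B3), and pass to the limit in the integral equation by dominated convergence.
\end{proof}

\subsection{Differentiability properties}
In this subsection $\ep_n\to0+$, $a^n\to a$ in $\R^N_+$ and $u_n:=u_{\ep_na^n}$. We consider functions $x_n\in PC^1([0,T],\Omega)$ such that $x_n(0)=\xi_0$ and, with $e_n:=x_n'-f(\cdot,x_n,u_n)$,
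\begin{equation}\label{eq31}
\|x_n-x_0\|_\infty=O(\ep_n),\qquad \int_0^T\|e_n\|\,dt=o(\ep_n).
\end{equation}
We discard finitely many indices whenever necessary. Put
\[
y_n:=\frac{x_n-x_0}{\ep_n},\qquad F_n(t,y):=\frac{F(t,\ep_ny)}{\ep_n},\qquad F^0_n(t,y):=\frac{F^0(t,\ep_ny)}{\ep_n}.
\]
Let $\psi$ be a continuous map from $[0,T]\times\Omega\times U$ into a Banach space. Since $u_0$ is right continuous, for every $t\in[0,T]$ we have
\begin{multline}\label{eq32}
\frac1{\ep_n}\int_0^t\big(\psi(s,x_n,u_n)-\psi(s,x_n,u_0)\big)\,ds\\
\longrightarrow\sum_{i:\,t_i<t}a_i\big(\psi(t_i,x_0(t_i),v_i)-\psi(t_i,x_0(t_i),u_0(t_i))\big).
\end{multline}
The next lemma takes the place of the linearized equation.

\begin{lemma}\label{lem34}
Under {\rm (L)}, $(y_n(t))_n$ is a $\fC$-sequence for every $t\in[0,T]$.
\end{lemma}
\begin{proof}
We first show that, for a.e.\ $s$, the maps $F_n(s,\cdot)$ transform every $\fC$-sequence $(z_n)$ into a $\fC$-sequence. The image is bounded by (B2). Given $C\in\fC$, choose $C'\in\fC$ containing $A(s)(C)$. Then
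\[
\|F_n(s,z_n)-F_l(s,z_l)\|_C\le\varrho_{\Phi(s,C)}(\ep_n,z_n)+\varrho_{\Phi(s,C)}(\ep_l,z_l)+\|z_n-z_l\|_{C'},
\]
and the right side tends to zero as $n,l\to\infty$.

Next, $y_n(t)=c_n(t)+\int_0^tF_n(s,y_n(s))\,ds$, where
\[
c_n(t):=\frac1{\ep_n}\int_0^t\big(f(s,x_n,u_n)-f(s,x_n,u_0)+e_n\big)\,ds .
\]
The $c_n$ are uniformly bounded by some constant $\bar c$. By \eqref{eq31} and \eqref{eq32}, $c_n(t)$ converges in norm for each $t$. Define Picard iterates by
\[
z_n^0:=0,\qquad z_n^{j+1}(t):=c_n(t)+\int_0^tF_n(s,z_n^j(s))\,ds .
\]
Put $K(t):=\int_0^tk$, and keep only the $n$ for which $\ep_n\bar ce^{K(T)}\le r_0$ and $\|x_n-x_0\|_\infty\le r_0$. By induction on $j$, the iterates are well defined and continuous, $\|z_n^j(t)\|\le\bar ce^{K(t)}$, and
\begin{equation}\label{eq33}
\|y_n(t)-z_n^j(t)\|\le\frac{K(t)^j}{j!}\,\sup_l\|y_l\|_\infty .
\end{equation}
The last estimate uses the Lipschitz condition in (L).

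We claim that $(z_n^j(t))_n$ is a $\fC$-sequence for all $j$ and $t$. This is clear for $j=0$. If it holds for $j$, then for $C\in\fC$
\[
\|z_n^{j+1}(t)-z_l^{j+1}(t)\|_C\le\|c_n(t)-c_l(t)\|_C+\int_0^t\|F_n(s,z_n^j(s))-F_l(s,z_l^j(s))\|_C\,ds .
\]
By the first paragraph the integrand tends to zero a.e.\ as $n,l\to\infty$. It is dominated by a multiple of $k$, so the claim holds for $j+1$.

Finally, the right side of \eqref{eq33} does not depend on $n$ and tends to zero as $j\to\infty$. Each $\|\cdot\|_C$ is bounded by a multiple of the norm, and the lemma follows.
\end{proof}

Put $\ell_0:=1$, and $\ell_j:=0$ for $1\le j\le m+q$. The functionals of the problem are
\[
J^j(x,u):=\ell_j\int_0^Tf^0(t,x,u)\,dt+\phi^j(x(T)).
\]
Let $(\ell_j,p^j)$ be the adjoint arc with $p^j(T)=D\phi^j(x_0(T))$, and let $\gamma^j$ be the corresponding function $\gamma$. Define $w(t,v)\in\R^{1+m+q}$ by
\[
w_j(t,v):=H(t,x_0(t),v,p^j(t),\ell_j)-H(t,x_0(t),u_0(t),p^j(t),\ell_j),
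\]
and put $\Lambda a:=\sum_{i=1}^Na_iw(t_i,v_i)$.

\begin{proposition}\label{prop35}
Under \eqref{eq31}, for $0\le j\le m+q$,
\[
\ep_n^{-1}\big(J^j(x_n,u_n)-J^j(x_0,u_0)\big)\longrightarrow(\Lambda a)_j .
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem21}(ii) to $p^j$ and $y_n$. It shows that the quotient equals
\begin{align*}
&\big(\ep_n^{-1}G^j(\ep_ny_n(T))-p^j(T)y_n(T)\big)\\
&\quad+\int_0^T\big(\ell_jF_n^0(t,y_n)+p^jF_n(t,y_n)-\gamma^jy_n\big)\,dt+\frac1{\ep_n}\int_0^Tp^je_n\,dt\\
&\quad+\frac1{\ep_n}\int_0^T\big(H(t,x_n,u_n,p^j,\ell_j)-H(t,x_n,u_0,p^j,\ell_j)\big)\,dt .
\end{align*}
The first term tends to zero, and so does the integrand of the second for a.e.\ $t$. Under (F) this holds because the $y_n$ are uniformly bounded. Under (L) it follows from Lemma \ref{lem34}, since $p^j(t)$ belongs to a member of $\fC$. That integrand is dominated by a multiple of $k$, so the second term tends to zero. The third tends to zero by \eqref{eq31}, and the fourth tends to $(\Lambda a)_j$ by \eqref{eq32}.
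\end{proof}

\section{Proof of the principle}
We treat the problems of Bolza and Mayer together. Optimality first gives a statement about cones in $\R^{1+m+q}$, and a separation argument then produces the multipliers.

\subsection{Reduction to finite dimension}
Let $\mathcal A:=\{0\}\cup\{\alpha\in\{1,\dots,m\}:g^\alpha(x_0(T))=0\}$. Let $W$ be the set of finite nonnegative combinations of the vectors $w(t,v)$, $(t,v)\in[0,T)\times U$, and put
\[
Q:=\{z\in\R^{1+m+q}:z_\alpha\ge0\ (\alpha\in\mathcal A),\ z_{m+\beta}=0\ (1\le\beta\le q)\}.
\]

\begin{lemma}\label{lem41}
$W-Q\ne\R^{1+m+q}$.
\end{lemma}
\begin{proof}
Suppose the contrary, and let $(\mathbf e_j)$ be the canonical basis. There are then one list $S$ and vectors $\bar a,a^{\beta,+},a^{\beta,-}\in\R_+^N$ such that
\[
\Lambda\bar a\in\sum_{\alpha\in\mathcal A}\mathbf e_\alpha+Q,\qquad\Lambda a^{\beta,\pm}\in\pm\mathbf e_{m+\beta}+Q\quad(1\le\beta\le q).
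\]
Let $D$ be the closed unit ball of $\R^q$, a single point if $q=0$. For $z\in D$ set
\[
a(z):=\bar a+\sum_{\beta=1}^q\big((z_\beta)_+\,a^{\beta,+}+(-z_\beta)_+\,a^{\beta,-}\big)\in\R^N_+ .
\]
This map is continuous, and
\begin{equation}\label{eq41}
(\Lambda a(z))_\alpha\ge1\quad(\alpha\in\mathcal A),\qquad(\Lambda a(z))_{m+\beta}=z_\beta\quad(1\le\beta\le q).
\end{equation}
Write $h:=(h^1,\dots,h^q)$. For small $\ep>0$ and $0<\delta\le\ep^2$, define
\[
\Theta_{\ep,\delta}(z):=z-\ep^{-1}h\big(x_{\ep a(z),\delta}(T)\big),\qquad z\in D .
\]
By (B1) and Proposition \ref{prop33}, $\Theta_{\ep,\delta}$ is continuous.

We claim that, if $\ep$ is small enough, $\Theta_{\ep,\delta}(D)\subset D$ for all $\delta\le\ep^2$. Otherwise there are $\ep_n\to0$, $\delta_n\le\ep_n^2$ and $z^n\to z$ in $D$ with $\Theta_{\ep_n,\delta_n}(z^n)\notin D$. The functions $x_{\ep_na(z^n),\delta_n}$ satisfy \eqref{eq31}. Proposition \ref{prop35} and \eqref{eq41} then give $\Theta_{\ep_n,\delta_n}(z^n)\to0$, which is absurd.

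Fix such an $\ep$. For each $\delta\le\ep^2$, Brouwer's theorem gives a fixed point of $\Theta_{\ep,\delta}$, that is, a point $z\in D$ with $h(x_{\ep a(z),\delta}(T))=0$. Let $\delta\to0$ along a sequence for which these points converge to some $z^\ep\in D$. Proposition \ref{prop33}(iii) yields an exact trajectory $x^\ep$ for the control $u^\ep:=u_{\ep a(z^\ep)}$, with $\|x^\ep-x_0\|_\infty\le c\,\ep\max_D|a(\cdot)|$. By continuity, $h(x^\ep(T))=0$.

Now choose $\ep_n\to0$ such that $z^{\ep_n}$ converges, and apply Proposition \ref{prop35} to $(x^{\ep_n},u^{\ep_n})$. For large $n$, \eqref{eq41} gives $J^\alpha(x^{\ep_n},u^{\ep_n})>J^\alpha(x_0,u_0)$ for all $\alpha\in\mathcal A$. For the other $\alpha\le m$, the same proposition gives $g^\alpha(x^{\ep_n}(T))\to g^\alpha(x_0(T))>0$. So $(x^{\ep_n},u^{\ep_n})$ is admissible and strictly better than $(x_0,u_0)$, a contradiction.
\end{proof}

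\subsection{End of the proof of Part (I)}
The convex cone $W-Q$ is a proper subset of a finite-dimensional space, so it lies in a closed half-space through the origin. Thus there is a nonzero vector $\nu=(\lambda_0,\dots,\lambda_m,\mu_1,\dots,\mu_q)$ such that $\nu\cdot z\le0$ on $W$ and $\nu\cdot z\ge0$ on $Q$. The second property gives $\lambda_\alpha\ge0$ for $\alpha\in\mathcal A$ and $\lambda_\alpha=0$ for $\alpha\notin\mathcal A$. This proves (NN), (Si) and (S$\ell$).

Put $p:=\sum_{j=0}^{m+q}\nu_jp^j$. Then $(\lambda_0,p)$ is an adjoint arc, and (TC) and (AE) hold. The inequality $\nu\cdot w(t,\zeta)\le0$ is (MP) for $t<T$, and it extends to $t=T$ by left continuity. Let $M_0$ be a compact set containing the range of $u_0$. By (MP), $\bar H(t)=\max_{\zeta\in M_0}H(t,x_0(t),\zeta,p(t),\lambda_0)$, and (CH) follows.

\subsection{Proof of Part (II)}
Since $p$ need not be differentiable in norm, we argue with integrals. Fix $0<s_1<s_2<T$, and omit $\lambda_0$ from the notation. For $t\in[s_1,s_2]$ and small $\tau\ne0$, put $\xi:=x_0(t+\tau)$ and $\zeta:=u_0(t)$. By (MP) at time $t+\tau$,
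\begin{equation}\label{eq42}
\bar H(t+\tau)-\bar H(t)\ge\Delta_1+\Delta_2+\Delta_3,
\end{equation}
where
\begin{align*}
\Delta_1&:=H(t+\tau,\xi,\zeta,p(t+\tau))-H(t,\xi,\zeta,p(t+\tau)),\\
\Delta_2&:=(p(t+\tau)-p(t))f(t,\xi,\zeta),\\
\Delta_3&:=H(t,\xi,\zeta,p(t))-H(t,x_0(t),\zeta,p(t)).
\end{align*}
Let $\tau\to0$. By the mean value theorem, $\Delta_1/\tau$ converges boundedly to $\kappa(t):=\partial_1H(t,x_0(t),u_0(t),p(t))$. By Lemma \ref{lem21}(iii), $\int_{s_1}^{s_2}\Delta_2/\tau\,dt\to-\int_{s_1}^{s_2}\gamma x_0'\,dt$. Both (F) and (L) imply that $H(t,\cdot,u_0(t),p(t))$ is Hadamard differentiable at $x_0(t)$ for a.e.\ $t$. Hence $\Delta_3/\tau\to\gamma(t)x_0'(t)$ a.e. This convergence is dominated by a multiple of $k$, because $x_0$ is Lipschitz.

Divide \eqref{eq42} by $\tau$ and integrate over $[s_1,s_2]$. The left side tends to $\bar H(s_2)-\bar H(s_1)$ by (CH), and the right side tends to $\int_{s_1}^{s_2}\kappa$. Positive and negative $\tau$ give opposite inequalities, so the two limits are equal. Thus $\bar H$ is a primitive of $\kappa$, which is piecewise continuous and is continuous wherever $u_0$ is.

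\subsection{Proof of Part (III)}
Suppose that $\lambda_0=0$ and $p(t_*)=0$ for some $t_*$. By \eqref{eq22} and Gronwall's lemma, $p(T)=0$. Then (TC) and (QC,\,1) contradict (NN). If $f^0=0$, \eqref{eq22} holds without $|\lambda|$, so $p(t_*)=0$ implies $p(T)=0$ whatever $\lambda_0$ is. Then (QC,\,0) contradicts (NN). Theorem \ref{th11} is proved. \qed

\begin{remark}
Under (F), differentiability for all $(\lambda,\eta)$ was used only to construct the $p^j$. So the second sentence of (F) can be weakened to the following one: there are adjoint arcs $(\ell_j,p^j)$, $0\le j\le m+q$, with $p^j(T)=D\phi^j(x_0(T))$, for which $\gamma^j(t)$ is a Fr\'echet differential for a.e.\ $t$.
\end{remark}

\section{Sharpness of the assumptions}
\subsection{Sufficiency in Theorem \ref{th12}}

\begin{lemma}\label{lem51}
Let $\Phi$ be a $\fB$-differentiable set of functions which are $L$-Lipschitz on a common neighborhood of $0$. Then $\Phi$ is differentiable along every bounded sequence of which no subsequence escapes $\fB$.
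\end{lemma}
\begin{proof}
Otherwise, after extraction, $\varrho_\Phi(\ep_n,y_n)\ge c>0$ with $\ep_n\to0+$. This subsequence does not escape $\fB$. After a second extraction there are $B\in\fB$ and $z_n\in B$ with $2L\|y_n-z_n\|\le c/2$. Then $\varrho_\Phi(\ep_n,z_n)\ge c/2$ for large $n$, which contradicts $\fB$-differentiability.
\end{proof}

A Lipschitz problem satisfies (B1), (B2) and, by Lemma \ref{lem32}, (B3). Subsequences of $\fC$-sequences are $\fC$-sequences. Under (ii), Lemma \ref{lem51} therefore shows that each solution of type $(\fB,\fC)$ satisfies (L). So (ii) implies (i).

\subsection{A scheme for counterexamples}\label{sec52}
Let $(y_n)_{n\ge0}$ be a bounded sequence which escapes $\fB$. Choose $b\in E$ and $b^*\in E^*$ with $\|b\|=\|b^*\|=b^*b=1$. The sequence $y_n-(b^*y_n)b$ still escapes $\fB$, because each set $B+[-R,R]b$ lies in a member of $\fB$. It is a $\fC$-sequence if $(y_n)$ is one. So we assume that $b^*y_n=0$ for all $n$; in particular $\|b+y_n\|\ge1$. There is $\delta\in(0,1/2]$ such that
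\begin{equation}\label{eq51}
\liminf_{n\to\infty}\dist\big(y_n,[-R,R]B+[-R,R]b\big)>\delta\qquad(B\in\fB,\ R>0).
\end{equation}

\emph{The cost.} Define
\begin{equation}\label{eq52}
\varphi(\xi):=\sup\Big\{\big(\delta s-\|\xi-s(b+y_n)\|\big)_+:\ n\ge0,\ e^{-n}\le s\le1\Big\}.
\end{equation}
This function is nonnegative and $1$-Lipschitz, and $\varphi(0)=0$. We claim that it is $\fB$-differentiable at $0$ with differential zero. If not, there are $B\in\fB$, $z_j\in B$, $\ep_j\to0+$ and $c>0$ with $\varphi(\ep_jz_j)>c\ep_j$. So there are $n_j$ and $s_j\ge e^{-n_j}$ such that
\[
\|\ep_jz_j-s_j(b+y_{n_j})\|<\delta s_j-c\ep_j .
\]
This forces $\ep_j/s_j\le\delta/c$ and $s_j/2\le\ep_j\|z_j\|\to0$, whence $n_j\to\infty$. Dividing the inequality by $s_j$ contradicts \eqref{eq51}.

\emph{The field.} Let $Y:\R\to\ker b^*$ be smooth, with $Y,Y',Y''$ bounded and
\begin{equation}\label{eq53}
Y=y_n\quad\text{on }[n,n+\tfrac12]\qquad(n\ge0).
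\end{equation}
Let $\rho:[0,3]\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. Put
\[
\Gamma(t,s):=s\rho(t)^2\,Y(t-\log|s|)\quad(s\ne0),\qquad\Gamma(t,0):=0 .
\]
Let $V:[0,3]\times E\to\ker b^*$ be continuous and have the following properties.
\begin{itemize}
\item[(V1)] $V(t,\cdot)=0$ for $t\le1$, and $\|V(t,\xi)\|\le K|b^*\xi|$ for some constant $K$.
\item[(V2)] On each hyperplane $\{b^*\xi=s\}$, $V$ is Lipschitz in $\xi$, uniformly in $t$.
\item[(V3)] $V(t,sb+\Gamma(t,s))=\partial_t\Gamma(t,s)$ for all $t$ and $s$.
\end{itemize}
Two choices of $(Y,V)$ are made in the next subsection. Consider $(\mathcal B)$ with $T=3$, $\Omega=E$, $U=[0,1]$, $\xi_0=0$, $m=q=0$, $g^0=0$ and
\[
f(t,\xi,\zeta):=(1-t)_+\zeta\,b+V(t,\xi),\qquad f^0(t,\xi,\zeta):=(1-t)_+\zeta-\frac4\delta\,\varphi(\xi).
\]

\begin{lemma}\label{lem52}
The process $(0,0)$ is a solution of this problem, and the conclusions of Part {\rm (I)} of Theorem \ref{th11} fail for it.
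\end{lemma}
\begin{proof}
Let $(x,u)$ be admissible and put $s:=\int_0^1(1-t)u(t)\,dt\in[0,\frac12]$. Then $x(1)=sb$, and $b^*x=s$ on $[1,3]$. By (V2) and (V3), $x(t)=sb+\Gamma(t,s)$ on $[1,3]$. If $s=0$, then $x=0$ and the criterion is zero.

Let $s>0$. The times $t\in[2,3]$ such that $t-\log s\in[n,n+\frac12]$ for some $n\ge0$ form a set of measure $1/2$. At such a time $x(t)=s(b+y_n)$ and $s\ge e^{-n}$, so $\varphi(x(t))\ge\delta s$. The criterion is therefore at most $s-2s<0$. Hence $(0,0)$ is optimal.

Suppose that Part (I) holds. Then $\lambda_0>0$ and $p(3)=0$. Since $D\varphi(0)=0$, \eqref{eq22} holds without $|\lambda|$, and so $p=0$. Now (MP) with $t=0$ and $\zeta=1$ gives $0\ge\lambda_0$, a contradiction.
\end{proof}

\subsection{End of the proof of Theorem \ref{th12}}
\emph{Part {\rm (I)}: {\rm (i)} implies {\rm (ii)}.} Suppose that a $\fC$-sequence $(y_n)$ escapes $\fB$, and normalize it as in Subsection \ref{sec52}. Take a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ near $1$. Put $Y:=y_0$ on $(-\infty,0]$ and
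\[
Y(\theta):=y_n+\chi(\theta-n)(y_{n+1}-y_n)\qquad(n\le\theta\le n+1,\ n\ge0).
\]
Set $V(t,\xi):=\partial_t\Gamma(t,b^*\xi)$. For $s\ne0$,
\[
\partial_t\Gamma(t,s)=sZ(t,t-\log|s|),\qquad Z(t,\theta):=(\rho^2)'(t)Y(\theta)+\rho(t)^2Y'(\theta).
\]
The derivative of $\partial_t\Gamma$ in $s$ is $(Z-\partial_\theta Z)(t,t-\log|s|)$, which is bounded. So $V$ is continuous and Lipschitz in $\xi$, (V1)--(V3) hold, and the problem is Lipschitz.

Put $L(\eta):=\lim_n\eta y_n$. The convergence is uniform on each $C\in\fC$. Hence, as $\theta\to+\infty$, $\eta Y(\theta)\to L(\eta)$ and $\eta Y'(\theta)\to0$ uniformly for $\eta\in C$. It follows that
\[
\sup_{\eta\in C}\big|\eta V(t,y)-(\rho^2)'(t)L(\eta)\,b^*y\big|=o(\|y\|)\qquad(y\to0).
\]
Together with the $\fB$-differentiability of $\varphi$, this shows that $(0,0)$ is of type $(\fB,\fC)$. By Lemma \ref{lem52}, (i) fails.

\emph{Part {\rm (II)}.} Now the escaping sequence $(y_n)$ is only bounded. Take a smooth $\chi:\R\to[0,1]$, supported in $(-\frac14,\frac34)$ and equal to $1$ on $[0,\frac12]$. Put $Y(\theta):=\sum_{n\ge0}\chi(\theta-n)^2y_n$; the terms have disjoint supports. With $s:=b^*\xi$, define
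\[
V(t,\xi):=\Big(1-\frac{\|\xi-sb-\Gamma(t,s)\|}{s^2}\Big)_+\partial_t\Gamma(t,s)\quad\text{if }s\ne0,
\]
and $V(t,\xi):=0$ if $s=0$. Then $V$ is continuous and satisfies (V1)--(V3), so (B1) and (B2) hold.

If $V(t,\xi)\ne0$, there is a unique $n\ge0$ for which $\omega:=\rho(t)\chi(t-\log|s|-n)$ is nonzero. Then $\Gamma=s\omega^2y_n$ and $\partial_t\Gamma=2s\omega(\partial_t\omega)y_n$. Thus, for a constant $K'$,
\begin{equation}\label{eq54}
\begin{gathered}
e^{-n-1}\le|s|\le e^{4-n},\qquad\|\xi-sb-s\omega^2y_n\|<s^2,\\
V(t,\xi)=\theta y_n\quad\text{with }|\theta|\le K'|s|\,\omega .
\end{gathered}
\end{equation}
The range of $V$ therefore lies in a union of segments which shrink to $0$ as $n\to\infty$. So $f$ has relatively compact range, and (B3) holds by Lemma \ref{lem32}.

It remains to show that $\sup_{z\in B}\|V(t,\ep z)\|=o(\ep)$ for all $t$ and $B\in\fB$. Otherwise $\|V(t,\ep_jz_j)\|\ge c\ep_j$, with $c>0$, $z_j\in B$ and $\ep_j\to0+$. Let $s_j,n_j,\omega_j$ correspond to $\xi=\ep_jz_j$. Since $|s_j|\le\ep_j\|z_j\|$ and $\omega_j\le1$, \eqref{eq54} shows that $n_j\to\infty$, and that $\omega_j$ and $|s_j|/\ep_j$ are bounded away from zero. It also gives
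\[
\Big\|\,y_{n_j}-\frac{\ep_j}{s_j\omega_j^2}\,z_j+\frac1{\omega_j^2}\,b\,\Big\|<\frac{|s_j|}{\omega_j^2}\longrightarrow0,
\]
which contradicts \eqref{eq51}. Hence $(0,0)$ is of type $(\fB,\fC)$ for every $\fC$, and Lemma \ref{lem52} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor13}}
Apply Theorem \ref{th12} with $\fC$ the family of finite sets. It says that $\fB$-differentiability suffices in $E$ exactly when no weakly Cauchy sequence escapes $\fB$.

(a) The direct implication now follows from Lemma \ref{lem51}, and the converse from case (L) of Theorem \ref{th11}.

(b) For Lipschitz functions, G\^ateaux and Hadamard differentiability agree, so we take for $\fB$ the compact sets. In a Schur space a weakly Cauchy sequence converges in norm, and so it lies in a member of $\fB$. In any other space there is a weakly null sequence of unit vectors $y_n$. Suppose that $\|y_n-z_n\|\le\theta$ along a subsequence, with the $z_n$ in a compact set, and let $z$ be a cluster point of these $z_n$. Weak lower semicontinuity of the norm gives $\|z\|\le\theta$, and hence $1\le2\theta$. So $(y_n)$ escapes $\fB$.

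(c) Take for $\fB$ the weakly compact sets. If $E$ is weakly sequentially complete, each weakly Cauchy sequence lies in a member of $\fB$. Otherwise some sequence $(y_n)$ in $E$ converges weak$^*$ to a point $y^{**}\in E^{**}\setminus E$. Suppose that $\|y_n-z_n\|\le\theta$ along a subsequence, with the $z_n$ in a weakly compact set. A weak cluster point $z\in E$ of these $z_n$ satisfies $\|y^{**}-z\|\le\theta$. Thus $\theta\ge\dist(y^{**},E)>0$, and $(y_n)$ escapes $\fB$. \qed

\subsection{The role of (B3)}
The last example adapts Dieudonn\'e's equation without solutions in $c_0$ \cite{Di}.

\begin{example}\label{ex53}
Let $\Omega=E=\R\times\R\times c_0$, with state $(s,w,z)$, and let $T=2$, $U=\{-1,0,1\}$, $\xi_0=0$. With $\sigma:=(t-1)_+|u|$, consider
\[
s'=\sigma,\quad w'=(1-t)_+u+\sigma\sqrt{w_+},\quad z_n'=\sigma\Big(\sqrt{|z_n|}+\frac1n\Big)(1-n|w|)_+\quad(n\ge1).
\]
We maximize $s(2)$ subject to $w(2)=0$. The field is continuous and vanishes for $u=0$. So the process $(0,0)$ satisfies (B1), (B2), (F) and (L).

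Every control has exactly one trajectory. This is clear on $[0,1]$. If $w(1)\ne0$, then $w$ is uniquely determined on $[1,2]$ and $|w|\ge|w(1)|$ there. Let $w(1)=0$. As long as $w$ stays zero, $z_n\ge s^2/4$ for all $n$, and $z\in c_0$ forces $s=0$. So necessarily $w=s^2/4$ on $[1,2]$. In both cases $z_n$ is determined by
\[
\int_0^{z_n(t)}\frac{d\theta}{\sqrt\theta+1/n}=\int_0^t\sigma\,(1-n|w|)_+\,d\tau .
\]
The right side tends to zero as $n\to\infty$, uniformly in $t$, and hence so does $z_n(t)$. Thus $z$ is continuous with values in $c_0$, and we do obtain a trajectory.

This description shows that $w(2)=0$ implies $s(2)=0$, so $(0,0)$ is optimal. Conditions (TC) and (AE) would give the constant $p=(\lambda_0,\mu_1,0)$. Then (MP) gives $\mu_1=0$ at $t=0$ and $\lambda_0\le0$ at $t=2$, contradicting (NN) and (Si).
\end{example}

\end{document}
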